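# Minimax Regret of Online Parameter Identification in Generalized Non-cooperative Games for Every Convex Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the online identification of $d$ cost parameters of a generalized non-cooperative game from noisy equilibria. An estimate is charged a penalty on its Karush–Kuhn–Tucker (KKT) residual. For the squared penalty, Chen, Lei, Qi and Hong proved a regret bound $O(\sqrt K)$ under a rank condition on the constraints. We determine the minimax regret for every convex penalty, with no rank condition. It is given by one integral of a scalar two-point modulus, up to absolute constants in the value and in the scale $\Delta$ of the problem. For the squared penalty, $K\ge d$, and comparators with residuals at most $\sigma$, the rate is
$$\Delta^2+\sigma^2d\ln\bigl(1+\Delta\sqrt K/(\sigma d)\bigr).$$
This can be smaller by a factor of order $d$ than the bounds known from exp-concave and smooth online optimization. In general, the order $\sqrt K$ is optimal exactly when the penalty has an increasing affine piece below $\sigma$. For the squared penalty we also give an algorithm that needs neither $\sigma$ nor $K$ and whose memory is logarithmic in $K$.

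**Keywords:** parameter identification, generalized non-cooperative game, online learning, KKT residual, minimax regret.

## 1. Introduction

Generalized non-cooperative games (GNCGs) describe competitors who share constraints, such as producers supplying one energy market [2]. An observer of such a market sees prices and outputs but not production costs. To predict future equilibria, the observer must first recover the costs.

When equilibria are recorded one at a time, the estimate should be revised after each of them. Chen, Lei, Qi and Hong [1] cast this task as online minimization of a penalized KKT residual and compared the online estimates with the batch estimate. This article asks how small the resulting regret can be, and how the answer depends on the penalty.

### 1.1. Literature Review

KKT residuals were used for offline identification in [3], and for games in [4]. An online method for inverse optimization appears in [5]. The loss in [1] is defined for a general penalty, but it is analyzed only for the square. There, the implicit update of [6] is shown to have regret $O(\sqrt K)$ when the data are bounded and the constraint gradients are linearly independent.

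General tools already improve this order in $K$. Let $\Delta$ be the Lipschitz constant of the residual times the diameter of the parameter set. Let $\bar\rho$ bound the residual over that whole set, and let $L^*$ be the batch loss. For the square, the online Newton step [7] gives $O((\bar\rho+\Delta)^2d\log K)$, and [8] replaces $\log K$ by a logarithm of $L^*$. Gradient descent gives $O(\Delta^2+\Delta\sqrt{L^*})$ [9]. The coefficients of these logarithms do not shrink when the batch estimate fits well.

For ordinary least squares, that coefficient can be proportional to the largest loss of the comparator [10]. The argument needs an exactly quadratic loss, whereas inequality constraints make the KKT loss flat on one side. The effect of a general loss function on regret has been studied for expert advice [11] and for online regression [12].

In online inverse linear optimization, the regret has fallen from $O(d\log K)$ [13] to the optimal $O(\sqrt d)$ [14]. Gupta et al. [15] attained this rate efficiently by revoking a metric update once the iterate has moved far from it, and Zhou [16] reduced the cost. Sakaue [17] extended revocation to optimal small-loss bounds for general convex Lipschitz losses.

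We take from [15] the revocation mechanism, its lifetime accounting, and the use of a potential on the surviving updates. As in [17], the parameter constraint is handled by the reduction of [18]. The new ingredients are a two-point modulus, a rule that converts it into step sizes and curvatures, and a matching lower bound.

### 1.2. Contributions

- We characterize the minimax regret for every convex penalty, dimension, horizon and residual level (Theorems 1–3). No smoothness, curvature or constraint qualification is assumed.
- We evaluate the rate for the squared, power and Huber penalties, and identify all penalties for which $\sqrt K$ is optimal (Corollaries 1 and 2).
- For the loss of [1], we obtain regret $O(\Delta^2+\sigma^2d\ln(1+K/d))$ without knowing $\sigma$ or $K$, using logarithmic memory (Theorem 4).

### 1.3. Paper Organization and Notation

*Paper organization.* Section 2 states the problem and Section 3 the algorithm. Section 4 proves the upper and lower bounds, with two propositions proved in the appendices. Section 5 treats particular penalties, and Section 6 concludes.

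*Notation.* $\mathrm{col}(\cdot)$ stacks vectors, $t_+=\max\{t,0\}$, and $\Pi_\Theta$ is the Euclidean projection onto $\Theta$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constant factors.

## 2. Problem Statement

### 2.1. Generalized Non-cooperative Game

There are $N$ players, with joint strategy $x=\mathrm{col}(x_1,\dots,x_N)\in\mathbb R^n$. Given a signal $u$, player $v$ minimizes a cost $f_v(x_v;x_{-v},u_v,\theta_v)$ that is convex and continuously differentiable in $x_v$. The players share continuously differentiable constraints $h(x,u)\le0$ and $g(x,u)=0$, which define a closed convex set.

Put $\theta=\mathrm{col}(\theta_1,\dots,\theta_N)\in\Theta\subset\mathbb R^d$ and $F=\mathrm{col}(\nabla_{x_1}f_1,\dots,\nabla_{x_N}f_N)$. The KKT system of a variational equilibrium is
$$F+\nabla h\,\lambda+\nabla g\,\nu=0,\qquad 0\le\lambda\perp h\le0,\qquad g=0 .$$

### 2.2. Online Identification from Noisy Equilibria

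In round $k$ the learner commits to $\theta^k\in\Theta$. It then sees a signal $u^k$ and a noisy equilibrium $y^k$, which determine a loss $l_k$. No distribution is assumed for the noise.

**Definition 1.** The regret against $\theta\in\Theta$ is
$$R_K(\theta)=\sum_{k=1}^K\bigl(l_k(\theta^k)-l_k(\theta)\bigr).$$
The regret of [1] is $R_K=R_K(\theta^K_*)$, where $\theta_*^K$ minimizes $\sum_kl_k$ over $\Theta$.

**Assumption 1.** Each $f_v$ is affine in $\theta_v$, so that $F(y^k,u^k,\theta)=A_k\theta+c_k$. Moreover, $\|A_k\|_2\le B$, and $\Theta$ is nonempty, closed and convex with diameter at most $D$. We put $\Delta=BD>0$.

This follows from Assumptions 1–4 of [1]. Their Assumptions 5 (squared penalty) and 6 (rank condition) are not imposed.

## 3. Online Parameter Identification Algorithm

### 3.1. Loss Function based on KKT Conditions

Fix any norm with $\|\mathrm{col}(x,0)\|=\|x\|_2$ for $x\in\mathbb R^n$. With all functions evaluated at $(y^k,u^k)$, define the residual
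$$\rho_k(\theta)=\inf_{\lambda\ge0,\ \nu}\bigl\|\mathrm{col}\bigl(A_k\theta+c_k+\nabla h\,\lambda+\nabla g\,\nu,\ \mathrm{diag}(h)\lambda\bigr)\bigr\| .$$

**Assumption 2.** The loss is $l_k=\varphi(\rho_k)$, up to a term independent of $\theta$. The penalty $\varphi:\mathbb R\to[0,\infty)$ is convex and vanishes on $(-\infty,0]$.

The Euclidean norm and $\varphi(r)=r_+^2$ give the loss analyzed in [1]. Their Definition 4 with penalty $\|\cdot\|_2^q$, $q\ge1$, corresponds to $\varphi(r)=r_+^q$ and $\|\mathrm{col}(x,x')\|^q=\|x\|_2^q+\|x'\|_q^q$.

**Definition 2.** For given $\varphi,d,B,D$ and $\sigma\ge0$, the minimax regret is
$$V_K(\sigma)=\sup_{\text{games}}\ \inf_{\text{algorithms}}\ \sup\Bigl\{\mathbb E R_K(\theta):\ \max_{k\le K}\rho_k(\theta)\le\sigma\Bigr\}.$$
The last supremum is over data sequences and $\theta\in\Theta$. Algorithms may be randomized.

Since $\rho_k\le\|F\|_2$, the boundedness assumptions of [1] provide a finite $\sigma$ that is valid for all comparators, including $\theta_*^K$. A good fit makes $\sigma$ much smaller.

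### 3.2. The Two-Point Modulus

We let the comparator be charged more than the learner. A *benchmark* is a convex lower semicontinuous function $\psi:\mathbb R\to[0,\infty]$ that is finite and constant on $(-\infty,0]$ and satisfies $\psi\ge\varphi$. Both $\varphi$ and $\psi$ are nondecreasing.

For $r\ge0$ and $z>0$, put
$$a=\varphi(r)-\psi(r-z),\qquad b=\psi(r+z)-\varphi(r). \tag{1}$$
A learner with residual $r$ loses $a$ to a comparator whose residual is smaller by $z$. It gains $b$ on one whose residual is larger by $z$. Convexity of $\varphi$ gives $b\ge a$.

**Definition 3.** The modulus and its integral are
$$M(t)=\sup\Bigl\{\frac{ab}{b-a}:\ r\ge0,\ 0<z\le t,\ a>0\Bigr\},$$
$$\mathcal I(\Delta)=\sup_{\Delta/\sqrt d\le t\le\Delta}\frac{\Delta^2M(t)}{t^2}+d\int_0^{\Delta/\sqrt d}\frac{M(t)}t\,dt .$$
Here $\sup\emptyset=0$. The ratio $ab/(b-a)=a+a^2/(b-a)$ means $a$ if $b=\infty$, and $\infty$ if $b=a$.

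Suppose that $0<\mathcal I(\Delta)<\infty$. For $j\ge0$, set
$$t_j=2^{-j}\frac{\Delta}{\sqrt d},\qquad \Lambda_j=\sup_{t_j\le t\le\Delta}\frac{M(t)}{t^2},\qquad\gamma=24B^2\Lambda_0 .$$
Since $M$ is nondecreasing, $0<\Lambda_j\le\Lambda_{j+1}\le4\Lambda_j$.

### 3.3. The Update

The algorithm keeps an unconstrained point $\tilde\theta^k$ and outputs $\theta^k=\Pi_\Theta(\tilde\theta^k)$. Let $r_k=\rho_k(\theta^k)$, let $s'_k$ be a subgradient of $\rho_k$ at $\theta^k$, and let $n_k=\tilde\theta^k-\theta^k$. Following [18], set
$$s_k=s_k'-\min\{0,n_k^Ts_k'\}\,n_k/\|n_k\|_2^2,$$
with $s_k=s_k'$ if $n_k=0$. Define also
$$e_k(z)=\varphi(r_k)-\psi\bigl(r_k-\min\{z,\Delta\}\bigr).$$
This function is concave, nondecreasing and upper semicontinuous, and $e_k(0)\le0$.

For $0<\omega\le1/(24\Lambda_0)$, the following rule returns a triple consisting of a step size $\eta$, a weight $w$ and a radius $\ell$.

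**(i)** If $e_k(z)\le z^2/(6\omega)$ for all $z$, let $z^*$ maximize $e_k(z)-z^2/(6\omega)$, with $z^*=0$ if $e_k\equiv-\infty$. Return $\eta=z^*/(3\omega)$ and $w=\ell=0$.

Otherwise, let the *level* $j$ be the largest index with $24\Lambda_j\omega\le1$. Put $t=t_j$, $a=e_k(t)$, $b=-e_k(-t)$ and $\ell=8t$.

**(ii)** If $b-a\le t^2/\omega$, return $\eta=(a+b)/(2t)$ and $w=(2e_k(0)+b-a)/(16t^2)$.

**(iii)** If $b-a>t^2/\omega$, return $\eta=t/(3\omega)$ and $w=1/(48\omega)$.

A *record* $i$ created in round $k(i)$ has a weight $w_i$, a radius $\ell_i$ and a displacement function
$$\delta_i(\vartheta)=s_{k(i)}^T(\tilde\theta^{k(i)+1}-\vartheta).$$
At every moment the metric is $P=\gamma I+\sum_{i\text{ stored}}w_is_{k(i)}s_{k(i)}^T$.

**Algorithm 1.** Start from $\tilde\theta^1=\theta^1\in\Theta$ with no records. In round $k$:

1. Compute $r_k$ and $s_k$. If $s_k=0$, change nothing and end the round. Otherwise set $\vartheta=\tilde\theta^k$ and $\alpha=0$.
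2. Compute $\omega=s_k^TP^{-1}s_k$ and its triple $(\eta,w,\ell)$.
3. If $\eta<\alpha$, let $(\eta',w',\ell')$ be the preceding triple, for which $\eta'>\alpha$. Write $\alpha=\mu\eta'+(1-\mu)\eta$, select the pairs $(\mu w',\ell')$ and $((1-\mu)w,\ell)$, and go to step 6.
4. Take the largest $\tau\in[0,\eta-\alpha]$ such that $|\delta_i(\vartheta-\tau P^{-1}s_k)|\le\ell_i$ for all stored $i$. Set $\vartheta\leftarrow\vartheta-\tau P^{-1}s_k$ and $\alpha\leftarrow\alpha+\tau$.
5. If $\alpha=\eta$, select the pair $(w,\ell)$. Otherwise revoke (delete) a record with $|\delta_i(\vartheta)|=\ell_i$ and return to step 2.
6. Set $\tilde\theta^{k+1}=\vartheta$ and $\theta^{k+1}=\Pi_\Theta(\vartheta)$. Store a record for each selected pair of positive weight.

Step 3 is needed because a revocation changes $\omega$, and the new step size may be shorter than the step already taken. At most $2K$ records are created in $K$ rounds, so step 4 is executed at most $3K$ times.

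## 4. Theoretical Analysis

Assumptions 1 and 2 are in force from here on.

### 4.1. Preliminary Results

Fix $\theta\in\Theta$ and put $z_k=s_k^T(\tilde\theta^k-\theta)$.

**Proposition 1.** Each $\rho_k$ is convex and $B$-Lipschitz. Moreover, $\|s_k\|_2\le B$ and
$$r_k-\rho_k(\theta)\le\min\{z_k,\Delta\},\qquad \varphi(r_k)-\psi(\rho_k(\theta))\le e_k(z_k).$$

*Proof.* The residual is the distance from $\mathrm{col}(A_k\theta+c_k,0)$ to a convex cone that does not depend on $\theta$. This gives the first claim.

The vector $s_k$ is either $s_k'$ or its projection onto $n_k^\perp$. Hence $\|s_k\|_2\le B$, and by construction $s_k^Tn_k\ge0$. Since $n_k^T(\theta^k-\theta)\ge0$,
$$z_k\ge s_k^T(\theta^k-\theta)\ge s_k'^T(\theta^k-\theta)\ge r_k-\rho_k(\theta).$$
Lipschitz continuity gives $r_k-\rho_k(\theta)\le\Delta$. The last claim follows because $\psi$ is nondecreasing. ∎

In particular, $\omega\le B^2/\gamma=1/(24\Lambda_0)$ in step 2. A round with $s_k=0$ has $e_k(z_k)\le0$, and we omit such rounds from all sums.

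**Proposition 2.** The rule (i)–(iii) is well defined. It satisfies $w\ge0$, $w\ell\le\eta$, $w\omega\le1$ and
$$e_k(z)+\tfrac32\eta^2\omega\le\eta z-w\ell|z|+\tfrac12w\ell^2\qquad\text{for all }z\in\mathbb R. \tag{2}$$

*Proof.* See Appendix A. ∎

Let $\alpha_k$ be the final value of $\alpha$ in round $k$, and let $\omega_k^*$ be the value of $\omega$ at the last execution of step 4 in that round. Let $\omega_i$ be the value of $\omega$ whose triple produced record $i$. A record *survives* if it is still stored after round $K$. Write $\delta_i$ for its displacement at revocation, or at $\tilde\theta^{K+1}$ if it survives.

**Proposition 3.** Consider a run with any $\gamma>0$ and any triples satisfying $w\ge0$, $0\le w\ell\le\eta$ and $w\omega\le1$. Suppose that $|\delta_i|\le\ell_i$ for every record. Then
$$\sum_k\alpha_kz_k-\sum_iw_i\bigl(\delta_iz_{k(i)}-\tfrac12\delta_i^2\bigr)\le\tfrac12\gamma D^2+\tfrac32\sum_k\alpha_k^2\omega_k^* . \tag{3}$$
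Moreover, every set $J$ of surviving records satisfies
$$\sum_{i\in J}w_i\omega_i\le2d\ln\Bigl(1+\frac{B^2}{\gamma d}\sum_{i\in J}w_i\Bigr). \tag{4}$$

*Proof.* See Appendix B. ∎

### 4.2. Regret Bound

**Theorem 1.** Let $\psi$ be a benchmark with $0<\mathcal I(\Delta)<\infty$. For all data, all $K$ and all $\theta\in\Theta$, Algorithm 1 satisfies
$$\sum_{k=1}^K\varphi(\rho_k(\theta^k))\le\sum_{k=1}^K\psi(\rho_k(\theta))+\Gamma \tag{5}$$
with $\Gamma=10^5\,\mathcal I(\Delta)$. If $\mathcal I(\Delta)=0$, any estimates satisfy (5) with $\Gamma=0$.

*Proof.* If $\mathcal I(\Delta)=0$, then $M(\Delta)=0$. Hence $\varphi(r)\le\psi(r-\Delta)$ for all $r\ge0$, which proves the last claim.

Now assume $\mathcal I(\Delta)>0$. Within a round, $P$ only decreases, so $\omega$ only increases. Each selected triple was therefore computed at some $\omega\ge\omega_k^*$. Average (2) over the selected triples, with weights $\mu$ and $1-\mu$ if there are two. By convexity of the square,
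$$e_k(z_k)+\tfrac32\alpha_k^2\omega_k^*\le\alpha_kz_k+\sum_{i:\,k(i)=k}w_i\bigl(\tfrac12\ell_i^2-\ell_i|z_k|\bigr).$$
Sum over $k$ and apply (3). Since $|\delta_i|\le\ell_i$, with equality for revoked records,
$$\sum_ke_k(z_k)\le\tfrac12\gamma D^2+\tfrac12\sum_iw_i(\ell_i^2-\delta_i^2)\le12\Delta^2\Lambda_0+\tfrac12\sum_{i\text{ survives}}w_i\ell_i^2 . \tag{6}$$

Put $\pi_j=t_j^2\Lambda_j$, which is nonincreasing in $j$. By maximality of the level, a record of level $j$ has $\omega_i>1/(24\Lambda_{j+1})\ge1/(96\Lambda_j)$. Consequently,
$$w_i\le96\Lambda_j\,w_i\omega_i,\qquad \tfrac12w_i\ell_i^2\le3072\,\pi_j\,w_i\omega_i . \tag{7}$$

Let $dS_j$ be the sum of $w_i\omega_i$ over the survivors of level at most $j$. By (4), (7) and $\Lambda_j\le4^j\Lambda_0$,
$$S_j\le2\ln(1+4^{j+1}S_j)\le2(j+1)\ln4+2\ln(1+S_j).$$
As $2\ln(1+S)\le S/2+1.3$ for $S\ge0$, we get $S_j\le9(j+1)$. Because $\pi_j$ is nonincreasing, summation by parts now gives
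$$\tfrac12\sum_{i\text{ survives}}w_i\ell_i^2\le27648\,d\sum_{j\ge0}\pi_j . \tag{8}$$

The definition of $\Lambda_j$ yields $\pi_{j+1}\le\pi_j/4+M(t_j)$. Also $M(t_0)\le\pi_0$, and $\sum_{j\ge1}M(t_j)\le(\ln2)^{-1}\int_0^{t_0}M(t)\,dt/t$. Since $d\pi_0=\Delta^2\Lambda_0$ is the first term of $\mathcal I(\Delta)$,
$$d\sum_{j\ge0}\pi_j\le\tfrac43d\Bigl(\pi_0+\sum_{j\ge0}M(t_j)\Bigr)\le\tfrac83\,\mathcal I(\Delta).$$
Combining this with (6), (8) and Proposition 1 proves (5). ∎

### 4.3. Lower Bound and Minimax Regret

Consider the Nash–Cournot game with $d$ firms,
$$f_v=x_v\Bigl(\sum_{v'=1}^dx_{v'}+u_{v,1}\theta_v-u_{v,0}\Bigr),\qquad x\ge0,\qquad|u_{v,1}|\le B, \tag{9}$$
where $\Theta$ is the ball of diameter $D$ centered at $0$. Suppose that only firm $v$ has a nonzero signal and that $y=0$ is observed. Then
$$\rho(\theta)=(u_{v,0}-u_{v,1}\theta_v)_+ .$$
Under the parameter $\theta$, firm $v$ produces $\rho(\theta)/2$ at equilibrium and the others produce nothing. So $y$ is an equilibrium corrupted by noise of size $\rho(\theta)/2$.

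**Theorem 2.** Suppose that a possibly randomized algorithm for the game (9) satisfies (5) in expectation for all data, all $K$ and all $\theta\in\Theta$. Then $\Gamma\ge\mathcal I(\Delta/4)/1200$.

*Proof.* We build random data in phases, independently of the algorithm.

*One phase.* A phase starts from an interval $[c-R,c+R]$ for one coordinate $\theta_v$. Take $r\ge0$ and $0<z\le BR/2$ with $a>0$ in (1). Put
$$\zeta=2z(\theta_v-c)/R,\qquad e(\zeta)=\varphi(r)-\psi(r-\zeta).$$
The interval corresponds to $|\zeta|\le2z$.

Each round of the phase draws an independent fair sign $\xi$ and presents the residual $(r-\xi\zeta)_+$. This is admissible because $2z/R\le B$. By convexity, the learner's expected loss in the round is at least $\varphi(r)$. The comparator is charged $\varphi(r)-e(\xi\zeta)$.

We claim that the phase can end with a subinterval, eight times shorter, on which $\sum e(\xi\zeta)$ is bounded below by a random variable of mean at least $ab/(288(b-a))$. If $b=a$, the mean can be made arbitrarily large.

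Suppose first that $b-a\ge a/8$. Use one round and keep the interval $\xi\zeta\in[z,3z/2]$. On it, $e(\xi\zeta)\ge a\ge ab/(9(b-a))$.

Suppose now that $b-a<a/8$. Use $T^2$ rounds and let $S$ be the sum of their signs. Keep the interval on which $|\zeta|\in[z/2,z]$ and $\zeta$ has the sign of $S$, taking either sign if $S=0$. Concavity, monotonicity and $e(0)\le0$ give
$$e(|\zeta|)+e(-|\zeta|)\ge a-b,\qquad e(|\zeta|)-e(-|\zeta|)\ge e(z/2)-e(0)\ge a/2 .$$
Hence
$$\sum e(\xi\zeta)\ge a|S|/4-T^2(b-a)/2 .$$
Khintchine's inequality gives $\mathbb E|S|\ge T/2$. If $b=a$, the mean is therefore unbounded in $T$. Otherwise take $T=\lfloor a/(8(b-a))\rfloor\ge1$. Since $b\le9a/8$, the mean is at least
$$\frac{aT}{16}\ge\frac{a^2}{256(b-a)}\ge\frac{ab}{288(b-a)} .$$
This proves the claim.

*Combining phases.* Fix an integer $1\le j\le d$. On each of $j$ coordinates, start with $c=0$ and $R=D/(2\sqrt j)$, and run finitely many nested phases. If no pair $(r,z)$ is available for a phase, shrink the interval without playing.

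Choose $\theta$ in the final intervals, with its other coordinates zero. It lies in $\Theta$ and in every interval kept along the way. Take expectations in (5). Then let the pairs $(r,z)$ approach the suprema and let the number of phases grow. This gives
$$288\,\Gamma\ge j\sum_{i\ge0}M\bigl(8^{-i}\Delta'/\sqrt j\bigr),\qquad\Delta'=\Delta/4 .$$

The choice $j=d$ bounds the integral term of $\mathcal I(\Delta')$ by $288\,\Gamma\ln8$. For $t\in[\Delta'/\sqrt d,\Delta']$, the choice $j=\lfloor\Delta'^2/t^2\rfloor$ gives $\Delta'^2M(t)/t^2\le576\,\Gamma$. Adding the two bounds proves the theorem. ∎

For $\varepsilon>0$, let $\psi_{\sigma,\varepsilon}$ equal $\varphi+\varepsilon$ on $(-\infty,\sigma]$ and $\infty$ elsewhere. Write $\mathcal I_{\sigma,\varepsilon}$ for its integral, and put
$$\Psi_K(\sigma,\Delta)=\inf_{\varepsilon>0}\bigl\{\varepsilon K+\mathcal I_{\sigma,\varepsilon}(\Delta)\bigr\}.$$

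**Theorem 3.** For every penalty $\varphi$ and all $d,K,B,D,\sigma$,
$$\frac1{1201}\,\Psi_K(\sigma,\Delta/4)\le V_K(\sigma)\le10^5\,\Psi_K(\sigma,\Delta).$$

*Proof.* The upper bound is Theorem 1 with $\psi=\psi_{\sigma,\varepsilon}$.

For the lower bound, note that zero signals in (9) make all losses vanish, so $V_K(\sigma)\ge0$. Take any $\Gamma>V_K(\sigma)$. Some algorithm for (9) has expected regret at most $\Gamma$ over $K$ rounds against every comparator with residuals at most $\sigma$. Padding with zero signals shows that the same bound holds for fewer rounds.

Restart this algorithm every $K$ rounds. Over any $K'$ rounds, its expected regret against such comparators is at most $\Gamma+K'\Gamma/K$. It therefore satisfies (5) with $\psi=\psi_{\sigma,\varepsilon}$ and $\varepsilon=\Gamma/K$. Theorem 2 gives $\varepsilon K+\mathcal I_{\sigma,\varepsilon}(\Delta/4)\le1201\,\Gamma$. ∎

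## 5. Rates for Particular Penalties

### 5.1. Evaluating the Minimax Rate

For the benchmark $\psi_{\sigma,\varepsilon}$, the condition $a>0$ forces $r-z\le\sigma$. Hence
$$a=\varphi(r)-\varphi(r-z)-\varepsilon\le\varphi(\sigma+z)-\varphi(\sigma)-\varepsilon . \tag{10}$$
If $r+z>\sigma$, then $b=\infty$. Otherwise,
$$b-a=2\varepsilon+\varphi(r+z)-2\varphi(r)+\varphi(r-z). \tag{11}$$

**Corollary 1.** Suppose that $\varphi'$ is concave on $(0,\infty)$, that $\varphi(\sigma)>0$, and that $\varphi''\ge\beta\varphi(\sigma)/\sigma^2$ almost everywhere on $(0,\sigma)$ for some $\beta>0$. Then, for $K\ge d$,
$$V_K(\sigma)\asymp d\,\varphi\Bigl(\frac\Delta{\sqrt d}\Bigr)+d\,\varphi(\sigma)\ln\Bigl(1+\frac{\Delta\sqrt K}{\sigma d}\Bigr), \tag{12}$$
with constants depending only on $\beta$.

*Proof.* Rescale so that $\sigma=\varphi(\sigma)=1$. Put $t_0=\Delta/\sqrt d$, $X=t_0\sqrt{K/d}$ and $L=\ln(1+X)$. Since $\varphi'$ is concave and nonnegative, $\varphi'(t)/t$ and $\varphi(t)/t^2$ are nonincreasing, and $\varphi'(1)\le2$. Replacing $\Delta$ by $\Delta/4$ changes the right side of (12) by a factor of at most $16$. It therefore suffices to evaluate $\Psi_K(1,\Delta)$.

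*Upper bound.* For $z\le1$, (10) and the AM–GM inequality give $a\le3z-\varepsilon\le4z^2/(\varepsilon+z^2)$. For $z\ge1$, (10) gives $a\le4\varphi(z)$. If $b<\infty$, then $a\le2z$ and $b-a\ge2\varepsilon+\beta z^2/2$. Thus
$$M(t)\lesssim\varphi(t)+\frac{t^2}{\varepsilon+t^2}.$$
The right side divided by $t^2$ is nonincreasing, and $\int_0^{t_0}\varphi(t)\,dt/t\le\varphi(t_0)$. So
$$\mathcal I\lesssim d\varphi(t_0)+d\ln(1+t_0^2/\varepsilon).$$
Choose $\varepsilon=dL/K$. Since $L\ge X/(1+X)$, the logarithm equals $\ln(1+X^2/L)\le2L$.

*Lower bound.* Let $Q=\varepsilon+M(t_0)+\int_0^{t_0}M(t)\,dt/t$. As $K\ge d$, we have $\varepsilon K+\mathcal I\ge(\varepsilon K+dQ)/2$. The pair $r=z=t_0$ gives $Q\ge\varphi(t_0)$. We next show that
$$Q\gtrsim\ln(1+t_0^2/\varepsilon). \tag{13}$$

For $\varepsilon\ge1/48$, this follows from $\varphi(t_0)\ge\min\{t_0,t_0^2\}$.

For $\varepsilon<1/48$, take $r=1/2$ and $z=\min\{t,1/2\}$. Convexity and $\varphi(1/2)\ge1/4$ give $a\ge z/2-\varepsilon$. Monotonicity of $\varphi'(t)/t$ gives $b-a\le2\varepsilon+\varphi'(r)z^2/r\le2\varepsilon+4z^2$. Using $z^2/4\le2(z/2-\varepsilon)_+^2+2\varepsilon^2$, we obtain
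$$2M(t)+\varepsilon\ge\frac{z^2}{8\varepsilon+16z^2}\ge\frac1{24}\min\{1,t^2/\varepsilon\}.$$
If $t_0^2\le\varepsilon$, this proves (13) directly. Otherwise $M\ge1/96$ on $[\sqrt\varepsilon,t_0]$, and (13) follows by integration.

Finally, with $\tau=\varepsilon K/d$ we have $\tau+\ln(1+X^2/\tau)\ge L$, as is seen by separating the cases $\tau\le X$ and $\tau>X$. ∎

For $\varphi(r)=r_+^q$ with $1<q\le2$, we may take $\beta=q(q-1)$. The rate is then
$$\Delta^qd^{1-q/2}+\sigma^qd\ln\bigl(1+\Delta\sqrt K/(\sigma d)\bigr).$$
The case $q=2$ is the loss of [1], and its constants are absolute.

**Corollary 2.** Fix $\varphi,d,B,D,\sigma$ and let $K\to\infty$. If $\varphi$ is affine with positive slope on a nondegenerate subinterval of $[0,\sigma]$, then $V_K(\sigma)\asymp\sqrt K$. Otherwise $V_K(\sigma)=o(\sqrt K)$.

*Proof.* Let $C$ be a Lipschitz constant of $\varphi$ on $(-\infty,\sigma+\Delta]$. For $z\le\Delta$, we have $a\le Cz-\varepsilon\le C^2z^2/(4\varepsilon)$ and $b-a\ge2\varepsilon$. So $\varepsilon M(t)\le C^2t^2$ for $t\le\Delta$, and $\Psi_K=O(\sqrt K)$.

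If there is an affine piece, a fixed pair $(r,z)$ inside it gives $M(\Delta/4)\ge(c-\varepsilon)_+^2/(2\varepsilon)$ for some $c>0$. Hence $\Psi_K(\sigma,\Delta/4)\gtrsim\sqrt K$.

If there is none, fix $c>0$ and consider the compact set of $r,z\ge0$ with $r+z\le\sigma$ and $\varphi(r)-\varphi(r-z)\ge c$. On this set, the second difference in (11) is positive, and hence bounded away from zero. Every other pair with $a>0$ has $\varepsilon a^2/(b-a)\le c^2/2$. As $c$ is arbitrary and $a\le C\Delta$, we get $\varepsilon M(\Delta)\to0$ as $\varepsilon\to0$. Dominated convergence gives $\varepsilon\mathcal I_{\sigma,\varepsilon}(\Delta)\to0$. Taking $\varepsilon$ to be an arbitrarily small multiple of $K^{-1/2}$ finishes the proof. ∎

The Huber penalty equals $r^2$ on $[0,c]$ and $2cr-c^2$ beyond $c$. The two corollaries give a sharp threshold for it: the minimax regret has order $\log K$ for $0<\sigma\le c$, and order $\sqrt K$ for every $\sigma>c$. The logarithmic rate holds even when the learner's own residuals enter the affine part, where the loss is not exp-concave.

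**Remark 1.** For $\varphi(r)=r_+$ and $\psi=(1+\varepsilon)\varphi$ with $\varepsilon\le1$, we have $a\le z$ and $b-a\ge\varepsilon z$. Hence $\mathcal I(\Delta)\le4\Delta\sqrt d/\varepsilon$. Theorem 1 thus recovers the fixed-$\varepsilon$ small-loss bound of [17] on the Euclidean ball, although our algorithm also uses loss values.

### 5.2. The Squared Penalty without Tuning

The algorithm behind Theorem 3 uses $\sigma$ and $K$, and it may store $2K$ records. For the square, both drawbacks can be removed.

**Algorithm 2.** Run Algorithm 1 with the following changes.

- Use $\gamma=192B^2$ and the triple $(\eta,w,\ell)=(2r_k,1,r_k)$. Skip rounds with $r_k\le\Delta/k$.
- Put each new record into the open *block* with label $\varrho=2^{\lfloor\log_2r_k\rfloor}$, creating that block if necessary. Close a block to new records once its sum of $\omega_i$ reaches $1/192$.
- In steps 4 and 5, impose $\sum_{i\in J}\delta_i(\vartheta)^2\le\varrho^2$ for each stored block $J$ with label $\varrho$. Revoke a whole block for which equality holds.

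A block can be stored as one quadratic function of $\vartheta$ and two scalars.

**Theorem 4.** Let $\varphi(r)=r_+^2$. For every $K$ and every $\theta\in\Theta$, including $\theta_*^K$, Algorithm 2 satisfies
$$R_K(\theta)\le98\Delta^2+48\,\sigma^2d\ln\Bigl(1+\frac K{192d}\Bigr),\qquad\sigma=\max_{k\le K}\rho_k(\theta).$$
It stores $O\bigl(d\ln(1+K)+\ln(2+K\max_kr_k/\Delta)\bigr)$ blocks, each of size $O(d^2)$.

*Proof.* The skipped rounds contribute at most $\sum_k\Delta^2/k^2\le2\Delta^2$. Every other round creates one record, which we index by $k$. It has $|\delta_k|\le r_k$ and $\omega_k=\omega_k^*\le1/192$. The proof of Proposition 3 is unaffected by revoking several records at once, so
$$\sum_k\bigl[(2r_k-\delta_k)z_k+\tfrac12\delta_k^2\bigr]\le96\Delta^2+6\sum_kr_k^2\omega_k .$$

Put $\zeta_k=r_k-\rho_k(\theta)\le z_k$. Since $2r_k-\delta_k\ge0$, the $k$-th term on the left is at least $r_k^2-\rho_k(\theta)^2+Z_k$, where
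$$Z_k=\zeta_k^2-\zeta_k\delta_k+\tfrac12\delta_k^2\ge\max\{\zeta_k^2/2,\ \delta_k^2/4\}.$$
We bound the costs $6r_k^2\omega_k$ in three groups.

- A revoked block $J$ has $r_k<2\varrho$, $\sum_J\omega_k\le2/192$ and $\sum_J\delta_k^2=\varrho^2$. Its cost is at most $\varrho^2/4\le\sum_JZ_k$.
- A survivor with $r_k\ge2\sigma$ has $\zeta_k\ge r_k/2$. Its cost is at most $r_k^2/32\le Z_k$.
- By (4), the remaining survivors cost at most $48\sigma^2d\ln(1+K/(192d))$.

This proves the regret bound. By (4), at most $384\,d\ln(1+K/(192d))$ closed blocks are stored. There is at most one open block for each power of two in $(\Delta/(2K),\max_kr_k]$. ∎

For $K\ge d$, this bound matches (12) when $\sigma\sqrt d\le\Delta$, and also when $K\ge d(\sigma^2d/\Delta^2)^2$. For a comparison, take $\Delta=1$, $\sigma^2=1/(d\ln d)$, $K=d^4$ and $L^*\asymp K\sigma^2$. Theorem 4 gives $O(1)$, while the bounds of [7, 8, 9] are all at least of order $d$.

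**Remark 2.** The algorithm of [1] cannot attain these rates. Take $\Theta=[-1,1]$ and $l_k(\theta)=(\theta-y^k)^2$ with $y^k=(-1)^k$. With learning rate $\mu_k=\mu_1/\sqrt k$, its update is $\theta^{k+1}=\theta^k+\tau_k(y^k-\theta^k)$, where $\tau_k=2\mu_k/(1+2\mu_k)$. Rounds $k$ and $k+1$ contribute at least $(\theta^k)^2+2\tau_k(1-y^k\theta^k)\ge\tau_k$ to $R_K(0)$. Summing over odd $k$ gives $R_K=\Omega(\sqrt K)$.

## 6. Conclusion

A single two-point modulus governs the minimax regret of KKT-based identification for every convex penalty. For the squared penalty, inequality constraints and degenerate constraint gradients are compatible with a logarithmic regret whose coefficient is set by the fit of the comparator. The absolute constants have not been optimized, and no simulations are reported. The results concern regret; convergence to the true parameter would require further assumptions on the signals and the noise.

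## Appendix A. Proof of Proposition 2

Write $e=e_k$.

*Case (i).* The claim is trivial if $e\equiv-\infty$. Otherwise $z^*$ exists because $e$ is upper semicontinuous and bounded above, and $z^*\ge0$ because $e$ is nondecreasing. By optimality, $\eta=z^*/(3\omega)$ is a supergradient of $e$ at $z^*$. Hence
$$e(z)\le\frac{(z^*)^2}{6\omega}+\eta(z-z^*)=\eta z-\tfrac32\eta^2\omega .$$

*The level.* If (i) does not apply, there is a $z_1>0$ with $e(z_1)>z_1^2/(6\omega)$. Since $ab/(b-a)\ge a$ in Definition 3, for $z\ge t_j$ we have
$$e(z)\le M(\min\{z,\Delta\})\le\Lambda_jz^2 .$$
Every $j$ with $24\Lambda_j\omega\le1$ therefore has $t_j>z_1$. These indices form a finite set containing $0$, so the level exists. For $t=t_j\le\Delta$, the numbers $a$ and $b$ in the rule are those of (1) at $(r_k,t)$, and
$$a>0,\qquad M(t)\le\frac{t^2}{24\omega},\qquad e(z)\le\frac{z^2}{24\omega}\quad(z\ge t). \tag{14}$$

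*Case (ii).* Let $\kappa=2e(0)+b-a$. Concavity and $e(0)\le0$ give $0\le\kappa\le b-a$, so $0\le w\omega\le1/16$.

The chords of $e$ over $[0,t]$ and $[-t,0]$ have slopes $\eta-w\ell\ge0$ and $\eta+w\ell$. Each chord line lies above $e$ outside its own interval, and the two lines differ by at most $\kappa$ on $[-t,t]$. Thus
$$e(z)\le e(0)+\kappa+\eta z-w\ell|z|\qquad\text{for all }z.$$
By (14),
$$(a+b)^2=(b-a)^2+4ab\le(b-a)\bigl(b-a+4M(t)\bigr)\le\frac{7t^2}{6\omega}(b-a).$$
Therefore $\frac32\eta^2\omega\le\frac12(b-a)=\frac12\kappa-e(0)$. Since $\frac12w\ell^2=2\kappa$, adding the two bounds proves (2).

*Case (iii).* Measure $z$ in units of $t$ and $e$ in units of $t^2/\omega$. Then
$$\eta=\tfrac13,\quad w=\tfrac1{48},\quad\ell=8,\qquad e(1)>0,\quad e(-1)<-1,\quad e(2)\le\tfrac16 .$$
Monotonicity gives $e\le1/6$ on $[0,2]$ and $e\le0$ on $[-1,0]$. Extending the chord over $[1,2]$ gives $e(z)\le(z-1)/6$ for $z\ge2$. Extending the chord over $[-1,1]$ gives $e(z)\le(z+1)/2$ for $z\le-1$; this is trivial if $e(-1)=-\infty$. Together these bounds yield
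$$e(z)\le\tfrac12+\tfrac13z-\tfrac16|z| .$$
Since $\frac12+\frac32\eta^2=\frac23=\frac12w\ell^2$, this is (2). The inequalities $w\ell\le\eta$ and $w\omega\le1$ are immediate. ∎

## Appendix B. Proof of Proposition 3

The accounting follows [15]. We track $\Phi=\frac12(\vartheta-\theta)^TP(\vartheta-\theta)$, whose initial value is at most $\gamma D^2/2$.

*Moves.* In round $k$, put $o=s_k^T(\tilde\theta^k-\vartheta)$. Along a move, $d\vartheta/d\alpha=-P^{-1}s_k$. Hence $0\le o\le\alpha\omega_k^*$ and $d\Phi/d\alpha=-z_k+o$. The moves of the round therefore change $\Phi$ by at most $-\alpha_kz_k+\frac12\alpha_k^2\omega_k^*$. Let $o_k$ be the final value of $o$.

*Records.* Creating record $i$ in round $k$ adds $\frac12w_i(z_k-o_k)^2$ to $\Phi$. Removing it subtracts $\frac12w_i(z_k-o_k-\delta_i)^2$. For the purpose of this accounting, remove all survivors after round $K$; the remaining value of $\Phi$ is nonnegative. The net contribution of record $i$ is
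$$w_i\bigl(\delta_iz_k-\tfrac12\delta_i^2\bigr)-w_i\delta_io_k .$$
The records of round $k$ satisfy $\sum_iw_i|\delta_i|\le\sum_iw_i\ell_i\le\alpha_k$. So their last terms sum to at most $\alpha_k^2\omega_k^*$. Adding all changes of $\Phi$ proves (3).

*Survivors.* Put
$$Q_k=\gamma I+\sum_{i\in J,\ k(i)<k}w_is_{k(i)}s_{k(i)}^T .$$
Records in $J$ are never revoked, so $Q_k\preceq P$ throughout round $k$. Hence $s_k^TQ_k^{-1}s_k\ge\omega_i$ for every record $i$ of that round.

Let $\Sigma_k$ be the sum of $w_i\omega_i$ over the records of round $k$ that lie in $J$. The mixing weights sum to one, so $\Sigma_k\le1$. The matrix determinant lemma gives
$$\det Q_{k+1}/\det Q_k\ge1+\Sigma_k\ge\exp(\Sigma_k/2).$$
Multiply over $k$, and use $\det Q_{K+1}\le(\operatorname{tr}Q_{K+1}/d)^d$ together with $\|s_k\|_2\le B$. This proves (4). ∎
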